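# A short proof of the test set ϵ-constraint theorem for bi-objective linear integer programs with finitely many feasible points

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Non-dominated set; ϵ-constraint method; Test sets; Gröbner bases

**Abstract.** Consider a bi-objective linear integer program with integer data and a finite, non-empty feasible region. Hartillo-Hermoso, Jiménez-Tafur and Ucha-Enríquez proved that a test set for its lexicographic ϵ-constraint problems determines the exact increase of ϵ from each non-dominated point to the next. The Pareto frontier can therefore be listed with one reduction per point. We give a two-paragraph proof from the definition of a test set. The least slack that makes an optimal point reducible is computed once from the test set and once from the frontier, and the two values are equated. All the main results of those authors, including the correctness of their algorithm, follow under the original hypotheses.

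## 1. Introduction

Two objectives seldom have a common minimizer, so solving a bi-objective integer program usually means listing its set $\mathcal N$ of non-dominated points. The ϵ-constraint method of Haimes, Lasdon, and Wismer (1971) minimizes one objective while the other is bounded by a parameter ϵ. Many values of ϵ give the same answer, and one would like to know in advance which values can be skipped.

In Laumanns, Thiele, and Zitzler (2006), the bound is adapted to the points already found, and lexicographic optimization excludes dominated answers. For two objectives, $|\mathcal N|+1$ subproblems suffice. Bounds of this kind are reviewed in Dächert and Klamroth (2015). In Fallah, Ralphs, and Boland (2024), the frontier is related to the value function of a single-objective program.

In Conti and Traverso (1991) and Thomas (1995), Gröbner bases are used to solve integer programs with a varying right-hand side. Such a basis gives a *test set*, a finite set of moves with which every non-optimal feasible point can be improved. In Blanco and Puerto (2009), a variant for several objectives is developed.

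In Hartillo-Hermoso, Jiménez-Tafur, and Ucha-Enríquez (2020), cited below as HJU, the two techniques are combined. Their main theorem says that the slack coordinates of one test set give the gaps between consecutive non-dominated points and also signal the last point. An algorithm for the multi-objective case is announced in a later conference abstract (Hartillo-Hermoso, Jiménez-Tafur, & Ucha-Enríquez, 2024), of which we have seen only the opening. The proof in HJU is the only earlier proof that we know, and it has three stages:

- Efficient points are characterized through a criterion of Ehrgott (2005) that involves both families of ϵ-constraint problems.
- A reduction step is analysed, and a positive final slack is excluded by cases.
- The size of the gap is obtained by a further argument by contradiction.

We replace these stages with Theorem 3.1 below. Its first part writes down the solution of every ϵ-constraint problem without using test sets. Its second part is then a chain of three equivalences. The proof uses no external theorem and never examines the outcome of a reduction step.

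The results and the algorithm are due to HJU, as is the idea of fixing an efficient point and increasing its slack. The first part of Theorem 3.1 is the familiar staircase behaviour that underlies the lexicographic ϵ-constraint method, and we prove it in full. The identification of non-optimal points with reducible points is standard (Thomas, 1995; see also Hoşten & Sturmfels, 2007). Our contribution is the short derivation, along with the observation that the main loop never uses a test vector with negative slack coordinate.

Section 2 fixes the definitions, Section 3 contains the proof and its consequences, Section 4 gives an example, and Section 5 concludes. Appendix A checks that the Gröbner bases used in HJU satisfy our definition of a test set.

## 2. Preliminaries

We study the problem

$$
\begin{array}{ll}\min & c_1(\mathbf x),\ c_2(\mathbf x)\\ \text{s.t.} & \mathbf x\in F=\{\mathbf x\in\mathbb Z^n_{\ge0}: A\mathbf x=\mathbf b\},\end{array}\tag{1}
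$$

where $A$, $\mathbf b$ and the linear functions $c_1,c_2$ have integer coefficients. As in HJU, $F$ is finite. We also take it to be non-empty, since otherwise there is nothing to list. Inequalities $\le$ between vectors are componentwise.

A point $\mathbf y\in F$ *dominates* $\mathbf x\in F$ if $c_1(\mathbf y)\le c_1(\mathbf x)$ and $c_2(\mathbf y)\le c_2(\mathbf x)$, with at least one inequality strict. A point of $F$ is *efficient* if no point of $F$ dominates it. The cost pairs of the efficient points form the *Pareto frontier* $\mathcal N$.

Fix a total ordering $\prec$ of $\mathbb Z^n_{\ge0}$. The ordering $<_{21}$ compares points by $c_2$, then by $c_1$, and then by $\prec$. For $\epsilon\in\mathbb Z$, let $P_2(\epsilon)$ be the problem

$$
\begin{array}{ll}\min & c_2(\mathbf x)\\ \text{s.t.} & A\mathbf x=\mathbf b,\quad c_1(\mathbf x)+r=\epsilon,\quad(\mathbf x,r)\in\mathbb Z^{n+1}_{\ge0}.\end{array}\tag{2}
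$$

Its feasible points correspond to the $\mathbf x\in F$ with $c_1(\mathbf x)\le\epsilon$, and we order them by applying $<_{21}$ to $\mathbf x$. *The solution* of $P_2(\epsilon)$ means its least feasible point.

**Definition 2.1.** A finite set $\mathcal T_{21}\subset\{(\mathbf t,s)\in\mathbb Z^{n+1}:A\mathbf t=\mathbf 0,\ c_1(\mathbf t)+s=0\}$ is a *test set* for the family (2) if the following conditions hold for every $\epsilon$ and every feasible point $\mathbf u$ of $P_2(\epsilon)$.

- **(T1)** If $\mathbf g\in\mathcal T_{21}$ and $\mathbf g\le\mathbf u$, then the feasible point $\mathbf u-\mathbf g$ precedes $\mathbf u$ in $<_{21}$.
- **(T2)** If $\mathbf u$ is not the solution, then $\mathbf g\le\mathbf u$ for some $\mathbf g\in\mathcal T_{21}$.

Call $\mathbf u$ *reducible* if $\mathbf g\le\mathbf u$ for some $\mathbf g\in\mathcal T_{21}$. By definition,

$$
\text{a feasible point of }P_2(\epsilon)\text{ is reducible if and only if it is not the solution.}\tag{3}
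$$

To *reduce* a feasible point is to subtract such vectors $\mathbf g$, chosen arbitrarily, for as long as possible. The process stops by (T1) and the finiteness of $F$, and it stops at the solution by (T2).

Exchanging $c_1$ and $c_2$ defines $<_{12}$, $P_1(\epsilon)$ and $\mathcal T_{12}$. These are needed only to start the algorithm.

## 3. Main results

**Notation 1.** For each element of $\mathcal N$, choose the $\prec$-least point of $F$ with those costs. The chosen points form the set $\mathcal X^\star=\{\mathbf x_1,\dots,\mathbf x_N\}$, where $N=|\mathcal N|$. Their cost pairs are distinct and none of them dominates another, so we may number them with $c_1$ strictly increasing and $c_2$ strictly decreasing. Put

$$
\epsilon_i=c_1(\mathbf x_i)\quad(1\le i\le N),\qquad\epsilon_{N+1}=+\infty .
$$

Given a test set $\mathcal T_{21}$, put

$$
G_{\mathbf x}=\{(\mathbf t,s)\in\mathcal T_{21}:\mathbf t\le\mathbf x\},\qquad s_i=\min\{s:(\mathbf t,s)\in G_{\mathbf x_i}\},
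$$

with $\min\emptyset=+\infty$.

**Theorem 3.1.** *Let $F$ be finite and non-empty, and let $\mathcal T_{21}$ be any test set for (2).*

*(a) The problem $P_2(\epsilon)$ is feasible if and only if $\epsilon\ge\epsilon_1$. For $\epsilon_i\le\epsilon<\epsilon_{i+1}$, its solution is $(\mathbf x_i,\epsilon-\epsilon_i)$.*

*(b) For $i=1,\dots,N$ we have $s_i=\epsilon_{i+1}-\epsilon_i$.*

**Proof.** (a) If $\epsilon\ge\epsilon_1$, then $(\mathbf x_1,\epsilon-\epsilon_1)$ is feasible. Now let $(\mathbf x,r)$ be the solution of any feasible $P_2(\epsilon)$. A point of $F$ that dominated $\mathbf x$, or had the same costs and preceded it in $\prec$, would satisfy $c_1\le\epsilon$ and precede $\mathbf x$ in $<_{21}$. No such point exists, so $\mathbf x\in\mathcal X^\star$, and in particular $\epsilon\ge\epsilon_1$. If $\epsilon_i\le\epsilon<\epsilon_{i+1}$, the members of $\mathcal X^\star$ with $c_1\le\epsilon$ are $\mathbf x_1,\dots,\mathbf x_i$. Since $c_2$ decreases strictly along this list, $\mathbf x=\mathbf x_i$.

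(b) For every integer $r\ge0$, the point $(\mathbf x_i,r)$ is feasible for $P_2(\epsilon_i+r)$, and

$$
\begin{aligned}
r\ge s_i&\iff(\mathbf x_i,r)\text{ is reducible}&&\text{by the definition of }s_i,\\
&\iff(\mathbf x_i,r)\text{ is not the solution of }P_2(\epsilon_i+r)&&\text{by (3)},\\
&\iff r\ge\epsilon_{i+1}-\epsilon_i&&\text{by (a)}.
\end{aligned}
$$

The last condition fails at $r=0$, so $s_i>0$. Thus $s_i$ and $\epsilon_{i+1}-\epsilon_i$ both equal the least $r\ge0$ that satisfies these conditions, or $+\infty$ if there is none. □

We now read off the statements of HJU. The numbers in brackets are theirs.

**Corollary 3.1.1.** *Under the hypotheses of Theorem 3.1, the following hold.*

1. [Theorem 3.1] *For $\mathbf x\in F$, the point $(\mathbf x,0)$ is the solution of $P_2(c_1(\mathbf x))$ if and only if $\mathbf x$ is efficient and is the $<_{21}$-least point of $F$ with its costs, that is, $\mathbf x\in\mathcal X^\star$.*
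2. [Corollary 3.1.1] *The $<_{12}$-least point of $F$ is $\mathbf x_1$. In particular, it is efficient and minimizes $c_1$.*
3. [Proposition 3.1] *For $i<N$, the number $s_i$ is the least positive last coordinate in $G_{\mathbf x_i}$. The solution of $P_2(\epsilon_i+r)$ is $(\mathbf x_i,r)$ for $0\le r<s_i$, and it is $(\mathbf x_{i+1},0)$ for $r=s_i$. Moreover, $G_{\mathbf x_N}=\emptyset$.*
4. [Theorem 3.2] *For $i<N$, some $(\mathbf t,s)\in\mathcal T_{21}$ satisfies $\mathbf t\le\mathbf x_i$ and $s=c_1(\mathbf x_{i+1})-c_1(\mathbf x_i)$.*

**Proof.**

1. By (a), the solutions with zero slack are exactly the points $(\mathbf x_i,0)$.
2. By (a), the minimum of $c_1$ on $F$ is $\epsilon_1$, and $\mathbf x_1$ is the $<_{21}$-least point attaining it. On points with equal $c_1$, the orderings $<_{12}$ and $<_{21}$ agree.
3. By (b), $s_i>0$ and $\epsilon_i+s_i=\epsilon_{i+1}$, so (a) gives the stated solutions. Also $s_N=+\infty$, which means that $G_{\mathbf x_N}=\emptyset$.
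4. By (b), $s_i=\epsilon_{i+1}-\epsilon_i$ is finite. Take an element of $G_{\mathbf x_i}$ that attains it. □

**Algorithm 1** (HJU).

> **Input:** a point of $F$ and test sets $\mathcal T_{12}$, $\mathcal T_{21}$.
>
> 1. Reduce the given point with $\mathcal T_{12}$, ignoring the slack coordinate. Call the result $\mathbf x$ and output it.
> 2. While $G_{\mathbf x}\ne\emptyset$:
>    - let $s$ be the least last coordinate in $G_{\mathbf x}$;
>    - reduce $(\mathbf x,s)$ with $\mathcal T_{21}$;
>    - replace $\mathbf x$ with the first $n$ coordinates of the result, and output it.

**Corollary 3.1.2.** *If $F$ is finite and non-empty, Algorithm 1 outputs $\mathbf x_1,\dots,\mathbf x_N$ in this order and stops. It finds one efficient point for each element of $\mathcal N$ by solving exactly $|\mathcal N|$ single-objective problems.*

**Proof.** For $\epsilon\ge\max_F c_2$, every point of $F$ has non-negative slack in $P_1(\epsilon)$, so the slack never prevents a subtraction. Step 1 is therefore a reduction in this problem. It returns the $<_{12}$-least point of $F$, which is $\mathbf x_1$ by Corollary 3.1.1(2). By Corollary 3.1.1(3), the loop takes $\mathbf x_i$ to $\mathbf x_{i+1}$ for $i<N$ and stops at $\mathbf x_N$. □

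**Remark 1.** The vectors $(\mathbf t,s)\in\mathcal T_{21}$ with $s<0$ can be discarded before the algorithm is run. By (b), none of them lies in any $G_{\mathbf x_i}$. Next, let $i<N$ and let $(\mathbf y,r)$ be obtained from $(\mathbf x_i,s_i)$ by one or more subtractions. Then $\mathbf y<_{21}\mathbf x_i$. By (a), $\mathbf x_i$ is the least point of $F$ with $c_1\le\epsilon_{i+1}-1$, so $c_1(\mathbf y)\ge\epsilon_{i+1}$. Since $c_1(\mathbf y)+r=\epsilon_{i+1}$, we get $r=0$. Hence in every such reduction the first vector subtracted has $s=s_i$, and all later ones have $s=0$.

## 4. A working example

Let $F=\{(p,q,w)\in\mathbb Z^3_{\ge0}:p+q+w=2\}$, with $c_1=2q+3w$ and $c_2=-q-2w$. Consider the vectors

$$
\mathbf g_1=(1,-1,0,2),\qquad\mathbf g_2=(0,1,-1,1),\qquad\mathbf g_3=(-1,2,-1,-1).
$$

Subtracting $\mathbf g_1$ or $\mathbf g_2$ lowers $c_2$, while subtracting $\mathbf g_3$ preserves $c_2$ and lowers $c_1$. Thus (T1) holds. The table lists the six points of $F$.

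| $\mathbf x$ | $(c_1,c_2)$ | $G_{\mathbf x}$ | Least $s$ in $G_{\mathbf x}$ | Values of ϵ for which $(\mathbf x,\epsilon-c_1(\mathbf x))$ is feasible and irreducible |
|---|---|---|---|---|
| $(2,0,0)$ | $(0,0)$ | $\mathbf g_1$ | $2$ | $0,1$ |
| $(1,1,0)$ | $(2,-1)$ | $\mathbf g_1,\mathbf g_2$ | $1$ | $2$ |
| $(1,0,1)$ | $(3,-2)$ | $\mathbf g_1$ | $2$ | $3,4$ |
| $(0,2,0)$ | $(4,-2)$ | $\mathbf g_2,\mathbf g_3$ | $-1$ | none |
| $(0,1,1)$ | $(5,-3)$ | $\mathbf g_2$ | $1$ | $5$ |
| $(0,0,2)$ | $(6,-4)$ | $\emptyset$ | $+\infty$ | $6,7,\dots$ |

Each $\epsilon\ge0$ has exactly one irreducible feasible point. By (T1) the solution is irreducible, so it is this point, and (T2) holds as well.

The efficient points are all the points except $(0,2,0)$, and their values of $c_1$ are $0,2,3,5,6$. The last column shows the intervals of Theorem 3.1(a). In the efficient rows, the fourth column shows their lengths, as Theorem 3.1(b) asserts. Starting from $(2,0,0)$, the loop subtracts $\mathbf g_1,\mathbf g_2,\mathbf g_1,\mathbf g_2$ and stops. It never uses $\mathbf g_3$, in agreement with Remark 1.

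## 5. Conclusions

For a finite feasible region, the theorem of HJU reduces to the identity $s_i=\epsilon_{i+1}-\epsilon_i$. Both sides measure how far the bound on $c_1$ must be relaxed before $\mathbf x_i$ stops being optimal. The identity gives the step length and the stopping rule together.

The proof uses only (T1) and (T2), and only for the given $\mathbf b$. It therefore applies to any test set with these properties, whether or not it is minimal or comes from a Gröbner basis. It does not affect the cost of computing the test set.

## Appendix A. On Gröbner bases as test sets

For completeness, we recall why the sets computed in HJU satisfy Definition 2.1. The argument is standard (Conti & Traverso, 1991; Thomas, 1995). As Gröbner basis computations require, let $\prec$ now be compatible with addition, for example a lexicographic ordering. Let

$$
M=\begin{pmatrix}A&\mathbf 0\\c_1&1\end{pmatrix}
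$$

be the constraint matrix of (2).

Since the costs may have negative coefficients, we first check that a suitable term order exists. As $F$ is finite and non-empty, the kernel of $A$ contains no non-zero non-negative integer vector. Since $A$ is rational, it contains no such real vector either. By Gordan's theorem of the alternative, this is equivalent to the row space of $A$ containing a strictly positive vector $\mathbf w$ (see Schrijver, 1986). For large $K$, the vector $(K\mathbf w+c_1,1)$ is strictly positive and lies in the row space of $M$.

Compare points $(\mathbf x,r)$ first by this weight, then by $<_{21}$ on $\mathbf x$. This is a term order. The weight is constant on the feasible set of each $P_2(\epsilon)$, so there the term order agrees with $<_{21}$.

Take any term order with this last property, and consider the toric ideal

$$
I_M=\langle\mathbf z^{\mathbf u}-\mathbf z^{\mathbf v}:\mathbf u,\mathbf v\in\mathbb Z^{n+1}_{\ge0},\ M\mathbf u=M\mathbf v\rangle .
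$$

Its reduced Gröbner basis consists of finitely many binomials $\mathbf z^{\mathbf g^+}-\mathbf z^{\mathbf g^-}$, where $M\mathbf g=\mathbf 0$ and $\mathbf g^+,\mathbf g^-$ are the positive and negative parts of $\mathbf g$ (Sturmfels, 1996, Chapter 4). Choose signs so that $\mathbf z^{\mathbf g^+}$ is the leading monomial.

**Proposition A.1.** *These vectors $\mathbf g$ form a test set for (2).*

**Proof.** Let $\mathbf u$ be feasible for $P_2(\epsilon)$. Since $\mathbf u\ge\mathbf 0$, the conditions $\mathbf g\le\mathbf u$ and $\mathbf g^+\le\mathbf u$ are equivalent. When they hold, $\mathbf u-\mathbf g=(\mathbf u-\mathbf g^+)+\mathbf g^-$ precedes $(\mathbf u-\mathbf g^+)+\mathbf g^+=\mathbf u$, which gives (T1). If $\mathbf u$ differs from the solution $\mathbf v$, then $\mathbf z^{\mathbf u}-\mathbf z^{\mathbf v}\in I_M$ has leading monomial $\mathbf z^{\mathbf u}$. By the definition of a Gröbner basis, some $\mathbf z^{\mathbf g^+}$ divides it, which gives (T2). □
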